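\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\def\PP{{\mathbb P}}
\def\EE{{\mathbb E}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\1{{\bf 1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Poi}{Poisson}

\title{An exact M\'ezard-Parisi equation for random stable matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine the law of the highest equilibrium prices in a finite matching market whose agents have unit demand and \textsc{iid} types. Apart from a no-ties condition, the type distribution is arbitrary. For a Poisson number of agents, these prices are distributed exactly as the equilibrium of the continuum market in which each capacity $c$ is replaced by an independent Gamma$(c)$ variable. A Dirichlet version holds for any fixed number of agents that is at least the total capacity minus one. The result covers the assignment problem, the Gale-Shapley model, and markets with imperfect transfers. We deduce a non-asymptotic error bound for the M\'ezard-Parisi equation in Poisson markets whose diversion ratios are bounded away from one, and an exact formula for the mean optimal assignment under any integrable cost distribution.
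\end{abstract}

\section{Introduction}

Let $M_n$ be the minimum cost of an assignment of rows to columns in an $n\times n$ array of \textsc{iid} non-negative costs. When the distribution function of the costs behaves like $x^d$ near zero, M\'ezard and Parisi \cite{MePa85} predicted the limit of $n^{1/d-1}M_n$ in terms of the \emph{cavity equation}
\begin{equation}\label{rde}
f(x)=e^{-G(x)},\qquad G(x)=\int_{-x}^{\infty}d(x+y)^{d-1}f(y)\,dy.
\end{equation}
The case $d=1$ is due to Aldous \cite{Al01}. W\"astlund \cite{Wa12} (for $d\geq1$) and Larsson \cite{La21} (for $d<1$) identified the limit through a truncated form of (\ref{rde}), and Salez \cite{Sa15} removed the truncation for $d>1$.

Equation (\ref{rde}) makes two assertions. View a variable $Z$ with $\PP(Z>x)=f(x)$ as the subsidy that a column offers to the rows. The first identity says that $G(Z)$, the mean number of rows attracted by this subsidy, is a standard exponential variable. The second computes that mean as if the other columns chose their subsidies independently. Both are usually justified by the tree-like structure that emerges as $n\to\infty$. In a different language, Arnosti \cite{Ar22} proposed the same two assertions as a model for stable matchings with arbitrary preferences, and found an excellent agreement with simulations.

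We show here that the first assertion involves no approximation. It holds at finite size, jointly for all columns, under arbitrary correlations within a row, and for stable matchings as well as for optimal ones. The error made in the second assertion can then be bounded directly.

\paragraph{Matching markets.}
There are $k$ \emph{objects}, indexed by $[k]=\{1,\ldots,k\}$, with integer capacities $c_1,\ldots,c_k\geq1$ of sum $C$. Each \emph{agent} has a type $\theta$ and takes at most one object. Her utility for object $j$ at price $x\geq0$ is a real number $u_j(\theta,x)$, which is measurable in $\theta$, non-increasing in $x$, and negative for large $x$. She may also stay out. This is option $0$, with $u_0=0$ and price $p_0=0$. At prices $p\in\R_+^k$, her \emph{best options} are those that achieve
\[
v_\theta(p):=\max_{0\leq j\leq k}u_j(\theta,p_j).
\]
Types are distributed according to a finite measure $\mu$. Throughout the paper, we assume that the market is of one of the following two kinds.
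\begin{itemize}
\item \emph{Discrete markets.} Each $u_j(\theta,\cdot)$ is a left-continuous step function with locally finitely many jumps. For each $\theta$, no non-negative utility value is taken by two different options. For each $j$ and $x\geq0$, the types for which $u_j(\theta,\cdot)$ jumps at $x$ form a $\mu$-null set.
\item \emph{Continuous markets.} Each $u_j(\theta,\cdot)$ is continuous and strictly decreasing. For each $p$, $\mu$-almost every type has a unique best option.
\end{itemize}
An \emph{equilibrium} of a finite family of agents is a price vector $p$ at which every agent can be given a best option, in such a way that each object $j$ receives at most $c_j$ agents, and exactly $c_j$ if $p_j>0$.

The Gale-Shapley model \cite{GaSh62} is a discrete market. A student has values $a_j$ for the schools and priority scores $s_j>0$ with atomless marginals, and $u_j(\theta,x)$ equals $a_j$ if $x\leq s_j$ and $\min(a_j,-1)$ otherwise. Prices are then admission cutoffs, and the equilibrium assignments are the stable matchings (see \cite{AzLe16}). Step functions with several jumps describe several possible contracts. The continuous market $u_j(\theta,x)=a_j-x$ is the assignment problem \cite{ShSh71}, and nonlinear utilities account for taxes or income effects \cite{DeGa85}.

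The \emph{demand} for option $j$ is
\[
D_j(p):=\mu\{\theta\colon j\textrm{ is the best option of }\theta\textrm{ at }p\}.
\]
We say that $p$ \emph{clears} $q\in\R_+^k$ if it is an equilibrium of the continuum market with population $\mu$ and capacities $q$, that is, if for all $j\in[k]$,
\begin{equation}\label{clear}
D_j(p)\leq q_j,\qquad\textrm{with equality if }p_j>0.
\end{equation}
Let $\Gamma_1,\ldots,\Gamma_k$ be independent, where $\Gamma_j$ has the Gamma law with shape $c_j$ and scale $1$. For $n\geq C-1$, let $\Gamma_0$ be an independent Gamma variable with shape $n+1-C$ (so $\Gamma_0=0$ if $n=C-1$), and set
\[
\Gamma:=(\Gamma_1,\ldots,\Gamma_k),\qquad Q:=\frac{\Gamma}{\Gamma_0+\Gamma_1+\cdots+\Gamma_k}.
\]

\begin{theorem}\label{th:main}
In both of the following settings, there is almost surely a coordinatewise highest equilibrium $P$.
\begin{enumerate}
\item[(a)] If the agents form a Poisson process with intensity $\mu$, then $P$ and $\Gamma$ can be coupled so that $P$ clears $\Gamma$.
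\item[(b)] If $\mu$ is a probability measure and there are $n\geq C-1$ \textsc{iid} agents with law $\mu$, then $P$ and $Q$ can be coupled so that $P$ clears $Q$.
\end{enumerate}
Moreover, Lebesgue-almost every $q$ is cleared by at most one price vector. Thus the law of $P$ is determined by (a), and by (b) when $n\geq C$.
\end{theorem}

In words, sampling the agents has exactly the same effect on prices as randomizing the capacities, and the law of this randomization does not depend on the preferences. The next result turns this into an exact description of what happens to a given agent.

\begin{theorem}\label{th:agent}
In either setting of Theorem \ref{th:main}, add one agent of type $\theta$. For $\mu$-almost every $\theta$, almost surely, her largest utility in an equilibrium of the enlarged market is $v_\theta(P)$, and every equilibrium that achieves it gives her the option that is best for her at $P$.
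\end{theorem}

For instance, run the student-proposing Gale-Shapley algorithm on a Poisson population. The probability that a given student is placed in a given school is then \emph{equal} to the corresponding probability in the continuum model of Azevedo and Leshno \cite{AzLe16} with capacities $\Gamma$.

\paragraph{The cavity equation of a market.}
We now add the assertion of independence. The \emph{M\'ezard-Parisi equation} of the market asks for the laws of independent non-negative variables $Z=(Z_1,\ldots,Z_k)$ such that, for all $j\in[k]$ and $x\geq0$,
\begin{equation}\label{mp}
\PP(Z_j\leq x)=\PP\big(\Poi(G_j(x))<c_j\big),\qquad G_j(x)=\EE\big[D_j(x,Z_{-j})\big].
\end{equation}
Here $(x,Z_{-j})$ is $Z$ with its $j$th coordinate replaced by $x$. For the assignment problem, this is a finite-size form of the truncated version of (\ref{rde}), iterated twice. For the Gale-Shapley model, it is the model of \cite{Ar22}.

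Its accuracy depends on where displaced agents go. Let $\rho,\kappa\in[0,1]$ be such that, whenever $p'$ is obtained from $p$ by raising the price of a single object $\ell$,
\begin{align}
D_j(p')-D_j(p)&\leq\rho\,\big(D_\ell(p)-D_\ell(p')\big)\qquad\textrm{for all }j\in[k]\setminus\{\ell\},\label{rho}\\
D_0(p')-D_0(p)&\geq\kappa\,\big(D_\ell(p)-D_\ell(p')\big).\label{kappa}
\end{align}
Thus $\rho$ bounds the \emph{diversion ratio} between any two objects, and at least a fraction $\kappa$ of the displaced agents leave the market.

\begin{theorem}\label{th:mp}
Consider the Poisson market with intensity $\mu$. Assume that $\rho<1$, and set
\[
\delta:=\sqrt{\frac{\rho}{1-\rho}\cdot\frac kC}.
\]
For each $t>0$, equation (\ref{mp}) for the population $t\mu$ has a solution; let $Z^t$ be any one. These solutions can be coupled with $P$ so that, for all $0<\varepsilon<1$,
\begin{equation}\label{sandwich}
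\frac1C\,\EE\,\mu\Big\{\theta\colon v_\theta(P)\notin\big[v_\theta(Z^{1+\varepsilon}),v_\theta(Z^{1-\varepsilon})\big]\Big\}\ \leq\ \frac\delta\varepsilon.
\end{equation}
If moreover $\kappa>0$, then the solution is unique, and
\begin{equation}\label{direct}
\frac1C\,\EE\,\mu\Big\{\theta\colon\textrm{the best options of $\theta$ at $P$ and at $Z^1$ differ}\Big\}\ \leq\ \frac\delta\kappa.
\end{equation}
\end{theorem}

The number $\delta$ is small when the diversion ratios are small, even for unit capacities; this is the regime of the cavity method. For fixed $\rho<1$, it is also small when the average capacity $C/k$ is large, whatever the number of objects. The slack $\varepsilon$ in (\ref{sandwich}) allows for markets that are very sensitive to the size of the population, as balanced ones are \cite{AsKaLe17}.

We give two further consequences of Theorems \ref{th:main} and \ref{th:agent}. The first is a finite-$n$ counterpart of the M\'ezard-Parisi prediction.

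\begin{corollary}\label{co:cost}
Let $X$ be an integrable random vector in $\R^k$. For a probability vector $q$ on $[k]$, let $T(q)$ be the minimum of $\EE[X_J]$ over all couplings of $X$ with an index $J$ of law $q$. Take $n=C$ \textsc{iid} copies of $X$ as the rows of a cost matrix, and let $M$ be the minimum cost of an assignment that gives $c_j$ rows to each column $j$. Then
\[
\EE[M]=n\,\EE[T(Q)],\qquad\textrm{where }Q\sim{\rm Dirichlet}(c_1,\ldots,c_k).
\]
\end{corollary}

For example, if the $-X_j$ are independent standard Gumbel variables, then $-T(q)=\gamma-\sum_jq_j\ln q_j$, where $\gamma$ is Euler's constant. Writing $H_n$ for the harmonic numbers, we find that the maximum assignment in an $n\times n$ Gumbel array has mean exactly $n(H_n-1+\gamma)$. This is an analogue of Parisi's formula for exponential costs \cite{LiWa04,NaPrSh05}.

\begin{corollary}\label{co:rank}
Run the student-proposing Gale-Shapley algorithm with $n\geq C$ \textsc{iid} students. Assume that each student lists all the schools in a uniformly random order, independently of her score vector $(s_1,\ldots,s_k)$, and give rank $k+1$ to unmatched students. Among all score distributions with atomless marginals, a common score $s_1=\cdots=s_k$ minimizes the mean rank that a student obtains and maximizes the probability that she obtains her first choice.
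\end{corollary}

Comparisons between common and independent lotteries are known for large markets, see e.g.\ \cite{AsNi20}. For $n=k$ and unit capacities, Corollary \ref{co:rank} says that the mean number of proposals is at least $(n+1)H_n-n$. Knuth \cite{Kn76} conjectured this bound for arbitrary fixed rankings of the students. We obtain it only for rankings that come from \textsc{iid} score vectors.

\paragraph{Remark 1.}
For $k=1$, Theorem \ref{th:main} is the classical law of order statistics. For the assignment problem, much is known about special cost distributions, including the full law of $M_n$ for exponential costs \cite{Wa26} and a central limit theorem for uniform ones \cite{Mo26}. For Gumbel utilities, the set of equilibria is essentially a random polytope studied by Dempster \cite{De72}, in whose work Dirichlet laws already appear. Postnikov's formula for the volume of a Minkowski sum of simplices \cite{Po09} can be read as an analogous identity for the mere existence of a matching. On the side of stable matchings, the precise analyses of \cite{Kn76,Pi89,AsKaLe17,AsBrZh23} concern uniform or logit preferences, while \cite{AzLe16} treats general preferences in the limit of large capacities.

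\paragraph{Remark 2.}
Several ingredients are borrowed. Lemma \ref{lm:compare} is a form of the classical decomposition lemma \cite{Kn76,DeGa85}, and generic uniqueness of cutoffs appears in \cite{AzLe16}. In the assignment problem, the frames of Section 2 correspond to the spanning trees studied in \cite{CaSiSp26}. Identifying a distribution-free law through its moments is a device used in \cite{CaGa08} for a single violation probability; see also \cite{Zu99} for Gamma laws of stopping sets. The deterministic fact behind Theorem \ref{th:agent} is known for the assignment problem \cite{Le83}, for continuous markets \cite{AlJaMa16} and for the Gale-Shapley model \cite{GoHeTh23}, and we include a proof for completeness. In the Gale-Shapley case, existence and uniqueness for (\ref{mp}) are proved in \cite{Ar22}, with no condition on $\kappa$.

\paragraph{}
We prove Theorem \ref{th:main} for discrete markets in Section 2, and extend it to continuous markets by approximation in Section 3. Section 4 contains the proofs of Theorem \ref{th:agent} and of the two corollaries. Theorem \ref{th:mp} is proved in Section 5, which ends with two examples.

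\section{The exact equation (discrete markets)}

For $S\subseteq[k]$ we write $q(S)=\sum_{j\in S}q_j$, $|q|=q([k])$ and $D_S=\sum_{j\in S}D_j$. In both kinds of market, for each fixed $p$, the best option of almost every type is constant near $p$. Hence $D$ is continuous. Also, $D_j$ is non-increasing in $p_j$ and non-decreasing in the other prices. The next two lemmas hold for both kinds of market.

\begin{lemma}\label{lm:compare}
Let $p,p'\in\R_+^k$ and $S=\{j\colon p_j>p'_j\}$. If a type has a best option in $S$ at $p$, then all its best options at $p'$ lie in $S$. In particular, $D_S(p)\leq D_S(p')$.
\end{lemma}
\begin{proof}
Let $j\in S$ be a best option at $p$, and let $\ell\notin S$, possibly $\ell=0$. Then
\[
u_j(\theta,p'_j)\ \geq\ u_j(\theta,p_j)\ \geq\ u_\ell(\theta,p_\ell)\ \geq\ u_\ell(\theta,p'_\ell).
\]
In a continuous market the first inequality is strict. In a discrete market the second one is, because $u_j(\theta,p_j)\geq0$.
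\end{proof}

\begin{lemma}\label{lm:unique}
Lebesgue-almost every $q\in\R_+^k$ is cleared by at most one price vector.
\end{lemma}
\begin{proof}
Fix $q\in(0,\infty)^k$. Suppose that $p$ clears $tq$ and $p'$ clears $t'q$, where $t>t'$. With $S=\{j\colon p_j>p_j'\}$, Lemma \ref{lm:compare} gives
\[
tq(S)=D_S(p)\leq D_S(p')\leq t'q(S).
\]
So $S$ is empty, that is, $p\leq p'$. For each $j$, the intervals spanned by the $j$th coordinates of the prices that clear $tq$ therefore have disjoint interiors as $t$ varies. Hence uniqueness fails for at most countably many $t$. The set of vectors at which it fails is $\sigma$-compact, as $D$ is continuous, and we conclude by integrating in polar coordinates.
\end{proof}

For the rest of this section, the market is discrete, so that best options are unique. Call a finite family of agents \emph{generic} if none of their utilities jumps at $0$, and no two of them have a jump at the same price for the same object. This holds almost surely in both settings of Theorem \ref{th:main}. Let $N_j(p)$ be the number of agents whose best option at $p$ is $j$, let $J(p)=\{j\colon p_j>0\}$, and let $e_1,\ldots,e_k$ be the canonical basis of $\R^k$.

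A \emph{frame} for $p$ is a family of types $(\theta_j)_{j\in J(p)}$ with the following two properties.
\begin{enumerate}
\item[(i)] The best option of $\theta_j$ at $p$ is $j$, and $u_j(\theta_j,\cdot)$ jumps at $p_j$.
\item[(ii)] Let $\varphi(j)$ be the best option of $\theta_j$ at $p+\varepsilon e_j$, for small $\varepsilon>0$. Then the map $\varphi\colon J(p)\to\{0,\ldots,k\}$ has no cycle, and in particular no fixed point.
\end{enumerate}
The essential point is that this definition does not mention the capacities.

\begin{proposition}\label{pr:frame}
A generic family of agents has a highest equilibrium. It is the only vector $p$ such that some of the agents form a frame for $p$ and
\begin{equation}\label{counts}
N_j(p)=c_j\ \textrm{ for }j\in J(p),\qquad N_j(p)<c_j\ \textrm{ for }j\in[k]\setminus J(p).
\end{equation}
The frame is unique. Moreover, this vector $p$ has the following property.
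\begin{itemize}
\item[$(*)$] For every non-empty $S\subseteq[k]$ and all small $\varepsilon>0$, fewer than $c(S)$ agents have their best option in $S$ both at $p$ and at all the points $p+\varepsilon e_j$, $j\in S$.
\end{itemize}
\end{proposition}
\begin{proof}
Let $F$ be the set of $p$ such that $N_j(p)\geq c_j$ for all $j\in J(p)$. It contains $0$ and is bounded. By left-continuity, it is closed under non-decreasing limits. It therefore has a maximal element $p$: take the limit of a non-decreasing sequence $(p^m)$ in $F$ such that $|p^{m+1}|$ is within $1/m$ of the supremum of $|p'|$ over all $p'\in F$ with $p'\geq p^m$.

Suppose that $N_j(p)\geq c_j$, and raise $p_j$ slightly. The other counts do not decrease, so by maximality $N_j$ must drop below $c_j$. Only an agent whose utility for $j$ jumps at $p_j$ can leave $j$. There is at most one such agent, and there is none if $p_j=0$. This proves (\ref{counts}), and shows that there is a unique family of agents $(\theta_j)_{j\in J(p)}$ satisfying (i). These agents are distinct, since their best options are.

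If $\varphi$ had a cycle, we could raise all the prices along it slightly. By genericity, the only utilities affected would be those of $\theta_j$ for $j$, with $j$ on the cycle. Each such $\theta_j$ would move to $\varphi(j)$ and no count would change, contradicting maximality. So we have a frame.

Conversely, let $p$ be any vector that has a frame among the agents and satisfies (\ref{counts}). We first check $(*)$. If $S\not\subseteq J(p)$, then fewer than $c(S)$ agents choose in $S$ at $p$. Otherwise exactly $c(S)$ do, and (ii) provides $j\in S$ with $\varphi(j)\notin S$, so that $\theta_j$ leaves $S$ at $p+\varepsilon e_j$.

Now let $p'$ be any equilibrium, and let $S=\{j\colon p'_j>p_j\}$. At $p'$, exactly $c(S)$ agents choose in $S$. By Lemma \ref{lm:compare}, they still do so at $p$, and at $p+\varepsilon e_j$ for $j\in S$ and small $\varepsilon$. By $(*)$, the set $S$ is empty. Since $p$ is an equilibrium by (\ref{counts}), it is the highest one.
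\end{proof}

Define a measure $\nu$ on $\R_+^k$ by
\[
\nu(A):=\sum_{J\subseteq[k]}\int\#\big\{p\in A\colon J(p)=J,\ (\theta_j)_{j\in J}\textrm{ is a frame for }p\big\}\prod_{j\in J}\mu(d\theta_j).
\]
The term $J=\emptyset$ is the unit mass at $0$, and each family of types is a frame for at most countably many $p$. Next, define a measure on pairs $(p,q)$ by
\[
\Lambda(dp,dq):=\nu(dp)\prod_{j\in J(p)}\delta_{D_j(p)}(dq_j)\prod_{j\in[k]\setminus J(p)}\1_{(q_j>D_j(p))}\,dq_j.
\]
It is carried by the closed set $\{(p,q)\colon p\textrm{ clears }q\}$, and it does not depend on $c$.

\begin{proposition}\label{pr:lebesgue}
The $q$-marginal of $\Lambda$ is the Lebesgue measure on $\R_+^k$. In the Poisson market, the law of $P$ is the $p$-marginal of $g_c(q)\Lambda(dp,dq)$, where
\[
g_c(q):=\prod_{j=1}^k\frac{q_j^{c_j-1}e^{-q_j}}{(c_j-1)!}
\]
is the density of $\Gamma$.
\end{proposition}
\begin{proof}
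By Proposition \ref{pr:frame}, $\1_{(P\in A)}$ is almost surely the number of ways to choose a vector $p\in A$ and a frame for $p$ among the agents, subject to the following condition: the number of \emph{other} agents who choose $j$ at $p$ is $c_j-1$ for $j\in J(p)$, and is less than $c_j$ for $j\in[k]\setminus J(p)$. The multivariate Mecke formula \cite[Theorem 4.4]{LaPe17} computes the mean of such a sum by integrating the selected agents against $\mu$ and replacing the others with a fresh Poisson process. At a fixed $p$, the counts of that process are independent Poisson variables with means $D_j(p)$. Therefore
\[
\PP(P\in A)=\int_A\ \prod_{j\in J(p)}\frac{D_j(p)^{c_j-1}e^{-D_j(p)}}{(c_j-1)!}\prod_{j\in[k]\setminus J(p)}\PP\big(\Poi(D_j(p))<c_j\big)\ \nu(dp).
\]
Since $\PP(\Poi(x)<c_j)=\PP(\Gamma_j>x)$, the right-hand side equals $\int\1_A(p)g_c(q)\,d\Lambda$. This is the second claim.

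Now take $A=\R_+^k$ and let the capacities vary. We obtain
\[
\int\prod_{j=1}^kq_j^{m_j}\ e^{-|q|}\,\Lambda(dp,dq)=\prod_{j=1}^km_j!\qquad\textrm{for all integers }m_1,\ldots,m_k\geq0.
\]
So the $q$-marginal of $e^{-|q|}\Lambda$ is a probability measure with the same moments as $k$ independent standard exponential variables. The latter law has a finite Laplace transform near $0$, and is thus determined by its moments. The first claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main} for discrete markets]
The measure $g_c\Lambda$ is the coupling required in (a), and the last assertion of the theorem is Lemma \ref{lm:unique}. For (b), the same enumeration of frames, with multinomial counts in place of Poisson ones, gives
\begin{equation}\label{multi}
\PP(P\in A)=\int_A\ \sum_a n!\prod_{j=0}^k\frac{D_j(p)^{a_j}}{a_j!}\ \nu(dp).
\end{equation}
The sum is over non-negative integers $a_0,\ldots,a_k$ with total $n-\#J(p)$, such that $a_j=c_j-1$ for $j\in J(p)$ and $a_j<c_j$ for $j\in[k]\setminus J(p)$.

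Suppose first that $n\geq C$. Then $Q$ has density
\[
w(q)=n!\,\psi(1-|q|)\prod_{j=1}^k\frac{q_j^{c_j-1}}{(c_j-1)!},\qquad\psi(s)=\frac{s^{n-C}}{(n-C)!}\1_{(s\geq0)}.
\]
By Proposition \ref{pr:lebesgue}, it suffices to check that the $p$-marginal of $w\Lambda$ is (\ref{multi}). This is immediate on the set where $J(p)=[k]$. Elsewhere, write $q_j=D_j(p)+r_j$ for $j\in[k]\setminus J(p)$, and expand
\[
\frac{q_j^{c_j-1}}{(c_j-1)!}=\sum_{a_j<c_j}\frac{D_j(p)^{a_j}}{a_j!}\,\frac{r_j^{c_j-1-a_j}}{(c_j-1-a_j)!}.
\]
Set $b=\sum_{j\in[k]\setminus J(p)}(c_j-a_j)\geq1$, so that $a_0=n-C+b$. Integrating out the variables $r_j>0$ produces the factor
\begin{equation}\label{factor}
\int_0^\infty\frac{s^{b-1}}{(b-1)!}\,\psi\big(D_0(p)-s\big)\,ds,
\end{equation}
which equals $D_0(p)^{a_0}/a_0!$, as required.

If $n=C-1$, use instead $\psi=h^{-1}\1_{(-h,0)}$ with $h>0$. The set where $J(p)=[k]$ then contributes neither to $w\Lambda$ nor to (\ref{multi}). Elsewhere $a_0=b-1$, and (\ref{factor}) decreases to $D_0(p)^{a_0}/a_0!$ as $h\downarrow0$. The two marginals of the finite measure $w\Lambda$ thus converge weakly to the laws of $P$ and $Q$. Any weak limit point of $w\Lambda$ is a coupling under which $P$ clears $Q$.
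\end{proof}

\section{The exact equation (continuous markets)}

We approximate a continuous market by letting every agent round prices on her own random grids. Append to the type $\theta$ independent uniform variables $\xi_1,\ldots,\xi_k$ on $[0,1]$. For $m\geq1$, set
\[
u^m_j(\theta,\xi,x):=u_j\Big(\theta,\ \min\big\{y\in m^{-1}(\xi_j+\Z)\colon y\geq x\big\}\Big).
\]
Since $u_j(\theta,\cdot)$ is strictly decreasing, almost surely no value is taken by two different options. After discarding a null set of types, we obtain a discrete market. Denote its demand by $D^m$ and its highest equilibrium by $P^m$, the same agents being used for all $m$.

If $p^m\to p$, then $u_j^m(\theta,\xi,p^m_j)\to u_j(\theta,p_j)$. As almost every type has a unique best option at $p$, dominated convergence gives
\begin{equation}\label{conv}
p^m\to p\quad\Longrightarrow\quad D^m(p^m)\to D(p).
\end{equation}

\begin{proposition}\label{pr:limit}
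Almost surely, the continuous market has a highest equilibrium $P$, and $P^m\to P$.
\end{proposition}
\begin{proof}
If $P^m_j>0$, then some agent satisfies $u_j(\theta,P^m_j)\geq0$. So the sequence $(P^m)$ is bounded. Consider a subsequence along which it converges to some $p$, and along which the equilibrium assignment is constant. Passing to the limit shows that $p$ is an equilibrium of the continuous market.

Let $p'$ be another equilibrium, and suppose that $S=\{j\colon p'_j>p_j\}$ is not empty. By Lemma \ref{lm:compare}, each of the $c(S)$ agents assigned to $S$ at $p'$ satisfies
\[
\max_{j\in S}u_j(\theta,p_j)>\max_{\ell\in\{0,\ldots,k\}\setminus S}u_\ell(\theta,p_\ell).
\]
For large $m$ in the subsequence and small $\varepsilon$, this strict inequality persists for the utilities $u^m$, at $P^m$ and at all the points $P^m+\varepsilon e_j$. This contradicts $(*)$. Hence every limit point of $(P^m)$ is the highest equilibrium.
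\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main} for continuous markets]
For each $m$, Section 2 couples $P^m$ with $\Gamma$ (or with $Q$) so that (\ref{clear}) holds for $D^m$. By Proposition \ref{pr:limit}, these couplings are tight, and every limit point is a coupling of $P$ with $\Gamma$ (or with $Q$). By Skorokhod's representation theorem and (\ref{conv}), the relations (\ref{clear}) pass to the limit. The last assertion of the theorem is again Lemma \ref{lm:unique}.
\end{proof}

\section{The outcome of a single agent}

\begin{proof}[Proof of Theorem \ref{th:agent}]
Let $p$ be an equilibrium of the enlarged market, in which the new agent is given option $j$, and let $S=\{\ell\colon P_\ell>p_\ell\}$. At $P$, the objects of $S$ are filled by $c(S)$ of the old agents. By Lemma \ref{lm:compare}, these agents also fill $S$ at $p$. Thus $j\notin S$, and
\[
u_j(\theta,p_j)\ \leq\ u_j(\theta,P_j)\ \leq\ v_\theta(P).
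\]
Equality forces $j$ to be a best option at $P$, and for almost every $\theta$ this option is almost surely unique. It remains to find an equilibrium that achieves equality.

In a discrete market, the enlarged family is almost surely generic, for almost every $\theta$. Consider the frame of $P$. Let $j_1$ be the best option of the new agent at $P$, and set $j_{r+1}=\varphi(j_r)$ as long as $j_r\in J(P)$. As $\varphi$ has no cycle, this path ends at $0$ or at an object that is not full. Raise slightly the prices of all the elements of $J(P)$ on the path. Each agent $\theta_{j_r}$ moves to $j_{r+1}$, and by genericity the utilities of all other agents, including the new one, are unchanged. We obtain an equilibrium of the enlarged market, as close to $P$ as we wish, in which the new agent has utility $v_\theta(P)$.

In a continuous market, apply this construction to the approximations of Section 3, staying within distance $1/m$ of $P^m$. Letting $m\to\infty$ along a subsequence with constant assignment shows that $P$ itself is an equilibrium of the enlarged market.
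\end{proof}

\begin{proof}[Proof of Corollary \ref{co:cost}]
If $X$ is replaced by $X'$, then both $\EE[M]/n$ and $T(q)$ change by at most $\EE\max_j|X_j-X_j'|$. We may therefore assume that $X$ is bounded and has a density, so that the optimal assignment $\sigma$ is almost surely unique. Consider the continuous market $u_j(X,x)=K-X_j-x$, where the constant $K$ exceeds all possible costs.

In an equilibrium of the $n$ rows, no row stays out, since otherwise some column would have price $0$ and offer a positive utility. So each row $i$ minimizes $X_{i,j}+p_j$, and the assignment is $\sigma$. Let $P$ be the highest equilibrium of the rows $2,\ldots,n$. By Theorem \ref{th:agent}, $\sigma(1)$ minimizes $X_{1,j}+P_j$. Conditionally on $P$, the index $\sigma(1)$ thus has law $(D_1(P),\ldots,D_k(P))$. It is optimally coupled with the first row, because the mean price paid is the same in all couplings.

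With only $n-1$ rows some column is not full, so some $P_j$ vanishes and $D_0(P)=0$. Theorem \ref{th:main}(b), applied to $C-1$ agents, gives $D_j(P)\leq Q_j$ for all $j\in[k]$. Both vectors sum to $1$, so they are equal. Hence $\EE[X_{1,\sigma(1)}]=\EE[T(Q)]$, and the rows are exchangeable.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:rank}]
Fix a student, let $P$ be the highest equilibrium of the $n-1$ others, and let $A=\{j\colon s_j\geq P_j\}$. The algorithm gives every student her best stable outcome \cite{GaSh62}. By Theorem \ref{th:agent}, our student thus obtains her favourite school in $A$. Her list is independent of $A$. Given $A$, her mean rank is therefore $(k+1)/(\#A+1)$, and she obtains her first choice with probability $\#A/k$.

Couple $P$ with $Q$ as in Theorem \ref{th:main}(b) for $n-1$ agents, independently of our student. If all prices are positive, then $D_j(P)=Q_j$ for all $j\in[k]$. If one of them vanishes, then $D_0(P)=0$, and the same conclusion follows from $D_j(P)\leq Q_j$ and $|Q|\leq1$. Thus
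\[
Q_j=\EE\left[\frac{\1_{(j\in A)}}{\#A}\,\Big|\,P\right],\qquad\PP(A=\emptyset)=1-\EE|Q|,
\]
with the convention $0/0=0$. Order the schools so that $Q_{j_1}\geq\cdots\geq Q_{j_k}$. Let $\phi$ be concave on $\{0,\ldots,k\}$ with $\phi(0)=0$. Its increments are non-increasing, so
\[
\phi(\#A)\ \geq\ \sum_{i=1}^k\big(\phi(i)-\phi(i-1)\big)\1_{(j_i\in A)},
\]
with equality if $A$ is an initial segment of $(j_1,\ldots,j_k)$. Dividing by $\#A$ and averaging,
\[
\EE\left[\frac{\phi(\#A)}{\#A}\right]\ \geq\ \sum_{i=1}^k\big(\phi(i)-\phi(i-1)\big)\EE[Q_{j_i}].
\]
The right-hand side does not depend on the score distribution. For a common score, ordering the schools by increasing price makes $A$ an initial segment and $Q_j$ non-increasing, so equality holds. The choices $\phi(a)=a/(a+1)$ and $\phi(a)=-a^2$ give the two claims.
\end{proof}

\section{The approximation by independent prices}

The functions $G_j$ in (\ref{mp}) are continuous, non-increasing, and tend to $0$ at infinity. Since $\PP(\Poi(x)<c_j)=\PP(\Gamma_j\geq x)$, every solution can be realized as
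\begin{equation}\label{realize}
Z_j=\min\{x\geq0\colon G_j(x)\leq\Gamma_j\}.
\end{equation}
We realize all solutions, for all populations $t\mu$, with the vector $\Gamma$ that Theorem \ref{th:main}(a) couples with $P$. This is the coupling of Theorem \ref{th:mp}. We keep the letter $D$ for the demand of $\mu$. A solution $Z$ for the population $t\mu$ then satisfies
\begin{equation}\label{balance}
\EE\big[tD_j(Z)\,\big|\,\Gamma_j\big]=G_j(Z_j)=\min\big(\Gamma_j,G_j(0)\big),
\end{equation}
and this quantity equals $\Gamma_j$ if $Z_j>0$. So $Z$ clears $\Gamma$ on average, whereas $P$ clears it exactly.

\begin{lemma}\label{lm:exit}
Let $p,p'\in\R_+^k$, let $S=\{j\colon p_j>p'_j\}$, and let $r$ be the coordinatewise minimum of $p$ and $p'$. Then
\[
\kappa\,\mu\{\theta\colon\textrm{the best options at $r$ and $p$ differ}\}\ \leq\ D_0(p)-D_0(r)\ \leq\ D_S(p')-D_S(p).
\]
\end{lemma}
\begin{proof}
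For the first inequality, go from $r$ to $p$ by raising one price at a time, and sum (\ref{kappa}) over the steps. For the second, consider a type that stays out at $p$ but not at $r$. It chooses in $S$ at $r$, hence also at $p'$, because going from $r$ to $p'$ only raises prices outside $S$. By Lemma \ref{lm:compare}, the types that choose in $S$ at $p$ also do so at $p'$. These two sets of types are disjoint.
\end{proof}

\begin{proposition}\label{pr:solutions}
Equation (\ref{mp}) has a solution in every market. If $Z,Z'$ are solutions for the populations $t\mu,t'\mu$ with $t<t'$, then $Z\leq Z'$ almost surely. If $\kappa>0$, the solution is unique.
\end{proposition}
\begin{proof}
Start from $Z=0$, and alternately compute the functions $G_j$ by (\ref{mp}) and a new vector $Z$ by (\ref{realize}). As $D_j$ is non-decreasing in the prices of the other objects, the successive vectors are non-decreasing. They are almost surely bounded, because $G_j(x)\leq\mu\{\theta\colon u_j(\theta,x)\geq0\}$ and this bound tends to $0$ as $x\to\infty$. By continuity of $D$, their limit solves (\ref{mp}).

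Let now $Z,Z'$ be solutions for $t\leq t'$, and let $S=\{j\colon Z_j>Z'_j\}$. The event $\{j\in S\}$ depends only on $\Gamma_j$, so (\ref{balance}) yields
\[
t\,\EE[D_S(Z)]\ =\ \EE[\Gamma(S)]\ \geq\ t'\,\EE[D_S(Z')].
\]
On the other hand, $D_S(Z)\leq D_S(Z')$ by Lemma \ref{lm:compare}. If $t<t'$, this forces $\EE[\Gamma(S)]=0$, so $S$ is almost surely empty.

If $t=t'$, it forces $D_S(Z)=D_S(Z')$ almost surely. With $R=\min(Z,Z')$, Lemma \ref{lm:exit} and monotonicity then give $D_0(R)=D_0(R_j,Z_{-j})=D_0(Z)$ for each $j$. When $\kappa>0$, (\ref{kappa}) implies that $D_j(R_j,Z_{-j})=D_j(Z)$. Conditioning on $\Gamma_j$, we get $G_j(R_j)=G_j(Z_j)\leq\Gamma_j$, whence $Z_j\leq R_j\leq Z_j'$ by (\ref{realize}). By symmetry, $Z=Z'$.
\end{proof}

For a solution $Z$ with population $t\mu$, define the centered variables
\[
E_j:=tD_j(Z)-G_j(Z_j).
\]
By (\ref{balance}), we have
\begin{equation}\label{almost}
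tD_j(Z)\leq\Gamma_j+E_j,\qquad\textrm{with equality if }Z_j>0.
\end{equation}

\begin{lemma}\label{lm:variance}
If $\rho<1$, then $\sum_{j}\EE|E_j|\leq\delta C$.
\end{lemma}
\begin{proof}
As $\rho$ is unchanged when $\mu$ is rescaled, we may take $t=1$. Let $\Delta_\ell D_j$ be the change in $D_j(Z)$ when $Z_\ell$ is replaced by an independent copy. The Efron-Stein inequality, applied conditionally on $Z_j$, gives
\[
\EE[E_j^2]\ \leq\ \frac12\sum_{\ell\neq j}\EE\big[(\Delta_\ell D_j)^2\big].
\]
For fixed $\ell$, the numbers $|\Delta_\ell D_j|$ with $j\neq\ell$ add up to at most $|\Delta_\ell D_\ell|$, and each of them is at most $\rho|\Delta_\ell D_\ell|$ by (\ref{rho}). Their squares thus add up to at most $\rho(\Delta_\ell D_\ell)^2$. Moreover,
\[
\frac12\EE\big[(\Delta_\ell D_\ell)^2\big]\ \leq\ \Var D_\ell(Z)\ =\ \EE[E_\ell^2]+\Var G_\ell(Z_\ell)\ \leq\ \EE[E_\ell^2]+c_\ell,
\]
because $G_\ell(Z_\ell)$ is a $1$-Lipschitz function of $\Gamma_\ell$ by (\ref{balance}). The finite sum $V=\sum_j\EE[E_j^2]$ therefore satisfies $V\leq\rho(V+C)$. By the Cauchy-Schwarz inequality, $\sum_j\EE|E_j|\leq\sqrt{kV}\leq\delta C$.
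\end{proof}

\begin{proof}[Proof of Theorem \ref{th:mp}]
Existence and uniqueness were obtained in Proposition \ref{pr:solutions}. Take first $Z=Z^{1+\varepsilon}$ and $S=\{j\colon P_j>Z_j\}$. Using (\ref{almost}), the fact that $P$ clears $\Gamma$, and Lemma \ref{lm:compare}, we find
\[
(1+\varepsilon)D_S(Z)\ \leq\ \Gamma(S)+E(S)\ =\ D_S(P)+E(S)\ \leq\ D_S(Z)+E(S).
\]
A type with $v_\theta(P)<v_\theta(Z)$ must choose in $S$ at $Z$. These types therefore have mass at most $\varepsilon^{-1}\sum_jE_j^+$.

Next take $Z=Z^{1-\varepsilon}$ and $S=\{j\colon Z_j>P_j\}$. In the same way,
\[
D_S(P)\ \leq\ \Gamma(S)\ =\ (1-\varepsilon)D_S(Z)-E(S)\ \leq\ (1-\varepsilon)D_S(P)-E(S).
\]
A type with $v_\theta(P)>v_\theta(Z)$ must choose in $S$ at $P$, so these types have mass at most $\varepsilon^{-1}\sum_jE_j^-$. Since the $E_j$ are centered, Lemma \ref{lm:variance} bounds the mean of each of the two masses by $\delta C/(2\varepsilon)$. This proves (\ref{sandwich}).

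Finally take $Z=Z^1$, $S=\{j\colon P_j>Z_j\}$ and $S'=\{j\colon Z_j>P_j\}$. By (\ref{almost}),
\[
D_S(Z)-D_S(P)\leq E(S),\qquad D_{S'}(P)-D_{S'}(Z)\leq-E(S').
\]
A type whose best options at $P$ and $Z$ differ must change its option between $\min(P,Z)$ and one of these two vectors. By Lemma \ref{lm:exit}, applied twice, such types have mass at most $\kappa^{-1}\sum_j|E_j|$. Lemma \ref{lm:variance} now gives (\ref{direct}).
\end{proof}

The assumption $\rho<1$ was used only in Lemma \ref{lm:variance}, and it may fail, for instance when preference lists are complete. In any market, the proof gives the same bounds with $\delta C$ replaced by the largest value of $\sum_j\EE|E_j|$ among the solutions involved. This quantity is computed from (\ref{mp}) alone.

\paragraph{Example 1.}
In the Gale-Shapley model, let each student list $L<k$ schools, drawn uniformly without replacement and independently of her scores. The scores may be arbitrarily correlated across schools. Condition on the scores of a student who is displaced from $\ell$, and on her list up to $\ell$. If $\ell$ is in position $i$, then a given school appears later in the list with probability at most $(L-i)/(k-i)$. So we may take $\rho=(L-1)/(k-1)$, and $\delta\leq\sqrt{(L-1)/(k-L)}$ whatever the capacities.

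\paragraph{Example 2.}
Let $u_j(\theta,x)=a_j-x$, where the $a_j$ are \textsc{iid} with a density that is non-increasing on $(0,\infty)$, and let $\alpha=\PP(a_j>0)$. When $p_\ell$ is raised to $p'_\ell$, the probability of leaving $\ell$ is $\EE[h(W)]$. Here $W\geq0$ is the best utility among the other options, and $h(w)=\PP(w+p_\ell<a_\ell<w+p_\ell')$ is non-increasing. The probability of moving to $j$ is at most $\EE[h(W)\1_{(a_j>0)}]\leq\alpha\,\EE[h(W)]$, since $h(W)$ is non-increasing in $a_j$. The probability of moving to $0$ is $h(0)\PP(W=0)$. So we may take $\rho=\alpha$ and $\kappa=(1-\alpha)^{k-1}$.

The truncated problem of \cite{Wa12,Sa15}, with a Poisson number of rows, corresponds to $k=C=n$ and $a_j=2\lambda n^{-1/d}-X_j$, where $\PP(X_j\leq x)=x^d$ on $[0,1]$ and $d\geq1$. Then $\alpha=(2\lambda)^d/n$ for large $n$, and the right-hand side of (\ref{direct}) is $O(n^{-1/2})$ for fixed $\lambda$ and $d$.

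\end{document}
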